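# Power-type ascent directions for standard quadratic optimization problems: a step rule that makes the whole sequence converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze (2002) introduced ascent directions for maximizing a quadratic form over the standard simplex, indexed by a scalar function $\varphi$. For continuous $\varphi$ and exact line search, he proved that all accumulation points are KKT points. We show that with exact line search the iterates can fail to converge for $\varphi(t)=t_+$, and that the objective error after $\nu$ steps can be of order $1/\nu$ for every $\varphi$. We then keep the directions and change the step lengths. If $\varphi$ is continuous and $\varphi(t)=at^\beta(1+O(t))$ as $t\downarrow0$, with $\beta\ge1$, the new monotone iteration converges to a single KKT point for every symmetric matrix and every starting point. Its objective values converge geometrically if $\beta=1$, and at rate $O(\nu^{-2\beta/(\beta-1)})$ if $\beta>1$.

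**Key words:** Standard quadratic problem, Nash map, Convergence of iterates, Error bounds

## 1. Introduction

This paper deals with local ascent methods for the standard quadratic problem (StQP)

$$\max\{f(x)=x^\top Ax:\ x\in\Delta\},\qquad \Delta=\{x\in\mathbb R^n:\ x\ge0,\ e^\top x=1\}. \tag{1}$$

Here $A$ is any symmetric matrix and $e$ is the vector of ones. We put $\omega=\max a_{ij}-\min a_{ij}$ and assume $\omega>0$, since otherwise $f$ is constant on $\Delta$. We write $t_\pm=\max\{\pm t,0\}$, componentwise for vectors.

To supply bounds for his branch-and-bound scheme, Bomze (2002) proposed a class of ascent directions that can be made as smooth as desired. His Theorem 3 says that, for continuous directions and exact line search, every accumulation point satisfies the Karush–Kuhn–Tucker (KKT) conditions. It gives no rate. Convergence of the whole sequence is obtained only if different KKT points have different objective values (his Proposition 4). This condition fails whenever there is a continuum of KKT points, or more than one global solution.

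Our main result, Theorem 4, needs no assumption on $A$ and gives rates. It applies to the directions generated by power-like functions of exponent at least one, and so to every finite degree of smoothness. It replaces exact line search by a simple rule with two step lengths. Such a replacement is necessary: under exact line search, both the convergence statement and the rates are false.

Section 2 recalls the directions and related work. Section 3 sharpens Bomze's theorem for his original iteration and gives the two counterexamples. Section 4 presents the new rule and proves the main result.

## 2. Earlier approaches to local optimization of StQPs

### 2.1. THE ASCENT DIRECTIONS

Let $r(x)=Ax-f(x)e$ and $m(x)=\max_i r_i(x)$. On $\Delta$ we have $x^\top r(x)=0$ and $0\le m(x)\le\omega$. The KKT points are the zeros of $m$.

Let $\varphi$ vanish on $(-\infty,0]$ and be positive on $(0,\infty)$. At a non-KKT point put

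$$\sigma(x)=\sum_i\varphi(r_i(x)),\qquad p_i(x)=\frac{\varphi(r_i(x))}{\sigma(x)},\qquad g(x)=p(x)^\top r(x)>0 .$$

Bomze's direction is $\sigma(x)(p(x)-x)$. Some index has $x_i>0$ and $r_i(x)\le0$, hence $p_i(x)=0$. So the feasible part of the search ray is exactly the segment from $x$ to $p(x)$, and every method using these directions has the form

$$x^{\nu+1}=x^\nu+\gamma_\nu(p^\nu-x^\nu),\qquad p^\nu=p(x^\nu),\quad 0\le\gamma_\nu\le1. \tag{2}$$

The iteration stops if it reaches a KKT point. Along the segment,

$$f(x+\gamma(p-x))-f(x)=2\gamma g+\gamma^2(p-x)^\top A(p-x). \tag{3}$$

Centering the entries of $A$ shows that $|(p-x)^\top A(p-x)|\le2\omega$. For $0<\tau\le1/(2\omega)$, the step $\gamma=\tau g\le\frac12$ is therefore feasible and satisfies

$$\tau g^2\le f(x+\tau g\,(p-x))-f(x)\le3\tau g^2. \tag{4}$$

### 2.2. RELATED CONVERGENCE RESULTS

For $\varphi(t)=t_+$, the directions come from Brown and von Neumann (1950) and Nash (1951); see Hofbauer (2000) for the continuous-time dynamics. Convergence to a single point is known for some other game dynamics. Losert and Akin (1983) prove it for replicator dynamics with a symmetric matrix. Ghosh (2026) proves it for continuous best-response dynamics on polytopes when the potential is quadratic and strongly concave in each player's action.

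Rates for indefinite quadratics are also known for other directions. Tseng et al. (2011) obtain sublinear rates for interior-point methods that generalize replicator dynamics. Linear rates for projection-type methods follow from the error bounds of Luo and Tseng (1992). Rinaldi and Zeffiro (2020) obtain linear rates for Frank–Wolfe variants whose directions achieve a fixed fraction of the steepest feasible slope.

The directions in (2) lack this slope property, as Example 1 shows. They resemble those of the plain Frank–Wolfe method. That method zigzags (Canon and Cullum, 1968), its standard nonconvex guarantee is $O(\nu^{-1/2})$ for the smallest stationarity gap (Lacoste-Julien, 2016), and its iterates can fail to converge for smooth convex objectives (Bolte et al., 2024). We know of no earlier result giving convergence of the whole sequence (2) for all $A$.

The idea of preparing a long step by a series of short ones is borrowed from unconstrained gradient methods (Gonzaga and Schneider, 2016; Davis et al., 2024).

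We use the bound of Hoffman (1952) in the following form. If a finite system of linear equations and inequalities is solvable, then the distance from any point to its solution set is at most a constant times the largest violation at that point. The constant depends only on the system.

## 3. Exact line search and its limitations

We begin with an elementary error bound in the spirit of Luo and Tseng (1992).

**LEMMA 1.** *Let $f^*\in\mathbb R$ and $B=A-f^*ee^\top$. There is a constant $C$ such that*

$$|u^\top Bu|\le C\sum_i|[Bu]_i|\,\min\{u_i,|[Bu]_i|\}\qquad\text{for all }u\ge0. \tag{5}$$

*Moreover, if $x\in\Delta$ and $h=f^*-f(x)\ge0$ is small enough, then $h\le Cm(x)$.*

*Proof.* Let $T=\{i:u_i>|[Bu]_i|\}$. Write $u=v+z$, with $v$ supported on $T$ and $z$ on its complement. Then

$$u^\top Bu=v^\top Bv+2z^\top Bu-z^\top Bz .$$

Diagonalizing the principal submatrix of $B$ on $T$ gives $|v^\top Bv|\le C\|[Bv]_T\|^2$. This is at most a constant times $\|[Bu]_T\|^2+\|z\|^2$. Since $\|z\|^2\le\sum_{i\notin T}u_i|[Bu]_i|$ and there are finitely many $T$, (5) follows.

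Now take $u=x$, so that $x^\top Bx=-h$ and $Bx=r-he$. The $i$-th term in (5) is at most $4h^2$ if $|r_i|\le h$, and at most $2x_i|r_i|$ otherwise. Also

$$\sum_ix_i|r_i|=2\sum_ix_i[r_i]_+\le2m(x). \tag{6}$$

Thus $h\le C(h^2+m(x))$, which proves the second claim. □

For continuous $\varphi$, part (a) below is Bomze's Theorem 3. Part (b) uses a classical argument on isolated accumulation points (Moré and Sorensen, 1983).

**THEOREM 2.** *Let $\varphi$ be continuous or nondecreasing. Let $(x^\nu)$ be an infinite sequence generated by (2) with exact line search, and put $f^*=\lim f(x^\nu)$.*

*(a) Every accumulation point is a KKT point.*

*(b) If some accumulation point is isolated among the KKT points, the sequence converges.*

*(c) If $\varphi$ is nondecreasing, then $f^*-f(x^\nu)=O(1/\nu)$.*

*Proof.* By (4), each step gains at least $g^2/(2\omega)$. Hence $g(x^\nu)\to0$. Under either assumption on $\varphi$, the inequality

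$$g(x)\ge\frac{m(x)\,\varphi(m(x))}{n\sup_{[0,\omega]}\varphi} \tag{7}$$

forces $m(x^\nu)\to0$. This proves (a).

If $\varphi$ is nondecreasing, then $g\ge m/n$. By Lemma 1, the errors $h_\nu=f^*-f(x^\nu)$ eventually satisfy $h_{\nu+1}\le h_\nu-ch_\nu^2$ with $c>0$. This proves (c).

For (b), let $x^\nu\to\bar x$, $p^\nu\to\bar p$ and $x^{\nu+1}\to\bar y$ along a subsequence, where $\bar x$ is the isolated point. We have $\bar p^\top B\bar x=\lim g(x^\nu)=0$, and so $\bar y^\top B\bar x=0$. Both $\bar x$ and $\bar y$ are KKT points of value $f^*$. Every $z$ between them therefore satisfies $z^\top Bz=0$ and $Bz\le0$, so it is a KKT point. Hence $\bar y=\bar x$.

Take a closed ball around $\bar x$ containing no other KKT point. If the sequence left this ball infinitely often, the last iterates before the exits would tend to $\bar x$. So would their successors, which is impossible. □

The rate in (c) cannot be improved for any $\varphi$.

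*Example 1.* Let $n=3$, $f(x)=2x_1x_2$ and $x^0=\frac14(2,1,1)$. At

$$x=\frac{(\nu+2,\ \nu+1,\ 1)}{2\nu+4}$$

we have $r_1=0$, $r_2>0$ and $r_3<0$. Thus $p(x)=(0,1,0)$, whatever $\varphi$ is. On the search segment, $f$ is strictly concave and is stationary at $(\nu+2,\nu+3,1)/(2\nu+6)$. By induction, the displayed point is $x^\nu$ up to exchanging its first two coordinates. Hence $f^*-f(x^\nu)=1/(2\nu+4)$.

Nor can the hypothesis in (b) be dropped.

**PROPOSITION 3.** *Let $\varphi(t)=t_+$, $n=4$, $\delta=1/\sqrt7$ and*

$$f(x)=-2\big[(x_1-x_2)(x_3-x_4)+\delta(x_1+x_2)(x_3+x_4)\big].$$

*For some starting point, the iterates of (2) with exact line search have the two accumulation points $\frac12(1\pm\delta,\,1\mp\delta,\,0,\,0)$.*

*Proof.* The iteration commutes with the permutation $\Pi$ that exchanges $1\leftrightarrow2$ and $3\leftrightarrow4$.

On the hyperplane $e^\top x=1$, with $x_3,x_4$ fixed and small, $r_4$ is affine in $x_1-x_2$ with slope $1+2(x_3-x_4)\ne0$. So $(x_3,x_4,r_4)$ determines $x$. For $(\varepsilon,R,S)$ near the base point $(0,\frac12,\frac3{10})$, define $x=X(\varepsilon,R,S)$ by

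$$x_3=\varepsilon,\qquad x_4=R\varepsilon,\qquad r_4=2\delta(3-R)S\varepsilon^2 .$$

Then $x_1-x_2=\delta+O(\varepsilon)$, $f(x)=-4\delta\varepsilon+O(\varepsilon^2)$, $r_3=-2\delta+O(\varepsilon)$, and

$$r_{1,2}=\varepsilon\,[\delta(3-R)\mp(1-R)]+O(\varepsilon^2).$$

For $\varepsilon>0$ we thus have $x\in\Delta$ and $r_1,r_2,r_4>0$. With $k=7(1-R)/(3-R)$,

$$p_2-p_1=\delta k+O(\varepsilon),\qquad p_3=0,\qquad p_4=S\varepsilon+O(\varepsilon^2).$$

Up to $O(\varepsilon^2)$, this gives

$$g=\delta\varepsilon\,[3-R+k(1-R)],\qquad -(p-x)^\top A(p-x)=2\delta\varepsilon\,(k+1)(1-R+S).$$

By (3), the exact step is

$$\gamma=\frac{3-R+k(1-R)}{2(k+1)(1-R+S)}+O(\varepsilon).$$

It is feasible, since its value at the base point is $\frac56$.

Let $x^+$ be the next iterate. Write the coordinates $(x_3,x_4,r_4)$ of $\Pi x^+$ as $(\varepsilon\Theta,\ \varepsilon\Theta\Gamma,\ Z)$. The functions $\Theta,\Gamma,Z$ of $(\varepsilon,R,S)$ are rational and regular at the base point. At $\varepsilon=0$,

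$$\Theta=(1-\gamma)R+\gamma S,\qquad\Gamma=\frac{1-\gamma}{\Theta},\qquad Z=\delta\,[\gamma(k+1)-2].$$

At the base point, $(\Theta,\Gamma,Z)=(\frac13,\frac12,0)$ and $\partial Z/\partial S<0$. On the curve $\varepsilon=Z=0$ we find

$$1-\gamma=\frac{2-3R}{5-4R},\qquad\Theta=\frac{1-\gamma+R}{2},\qquad\Gamma=\frac{2-3R}{1+R-2R^2}.$$

Along it, $d\Gamma/dR=-\frac52$ at $R=\frac12$. By the implicit function theorem we can solve locally for $(R,S)=F(\varepsilon,\Gamma,Z)$, and $\partial F_1/\partial\Gamma=-\frac25$ at $(0,\frac12,0)$.

Hence there is a small compact rectangle $Q=I\times I'$, centered at $(\frac12,\frac3{10})$, whose interior contains $F(0,I,0)$. For small $\varepsilon_0>0$, $F$ maps $[0,\varepsilon_0]\times I\times[0,\varepsilon_0]$ into $Q$, and $0<\Theta\le\frac12$ on $[0,\varepsilon_0]\times Q$.

Given a sequence $(R_\nu,S_\nu)_{\nu\ge0}$ in $Q$, define $\varepsilon_{\nu+1}=\varepsilon_\nu\Theta(\varepsilon_\nu,R_\nu,S_\nu)$. Form the new sequence

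$$F\big(\varepsilon_\nu,\ R_{\nu+1},\ 2\delta(3-R_{\nu+1})S_{\nu+1}\varepsilon_{\nu+1}^2\big),\qquad\nu\ge0.$$

This defines a continuous self-map of $Q^{\mathbb N_0}$, which is convex and compact in the product topology. By the Schauder–Tychonoff theorem it has a fixed point. For this fixed point, $x^\nu=\Pi^\nu X(\varepsilon_\nu,R_\nu,S_\nu)$ is an orbit of the iteration. Since $\varepsilon_\nu\to0$, it has the stated accumulation points. □

## 4. A new step rule, and a convergence result for all StQPs

### 4.1. THE RULE AND THE MAIN RESULT

From now on, $\varphi$ is continuous and satisfies

$$\varphi(t)=a\,t^\beta\,(1+O(t))\quad\text{as }t\downarrow0,\qquad a>0,\ \beta\ge1. \tag{8}$$

This includes $\varphi(t)=[t_+]^\beta$. It also includes every $\varphi$ that is $C^\infty$ on $[0,\infty)$ and has a nonzero right derivative of some order at $0$.

Fix $0<\tau\le1/(2\beta n\omega)$ and choose

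$$\gamma_\nu=\begin{cases}1,&\text{if }\nu\in\{2,4,8,\dots\}\text{ and }\min\{f(p^{\nu-1}),f(p^\nu)\}\ge f(x^\nu),\\ \tau g(x^\nu),&\text{otherwise.}\end{cases} \tag{9}$$

We call the step, and its index $\nu$, *long* in the first case and *short* in the second. The objective never decreases. Each iteration needs only one matrix–vector product, $Ap^\nu$, which gives both $f(p^\nu)$ and $Ax^{\nu+1}$.

**THEOREM 4.** *Let $\varphi$ be continuous and satisfy (8). For every symmetric $A$ and every $x^0\in\Delta$, the iteration (2), (9) either stops at a KKT point or converges to a KKT point $x^*$. In the latter case there are $C>0$ and $\theta\in(0,1)$, depending on the data and on $x^0$, such that for $\nu\ge1$*

$$0\le f(x^*)-f(x^\nu)\le\begin{cases}C\theta^\nu,&\text{if }\beta=1,\\ C\nu^{-2\beta/(\beta-1)},&\text{if }\beta>1.\end{cases} \tag{10}$$

*If $\beta=1$, the distance from $x^\nu$ to the set of KKT points is also at most $C\theta^\nu$.*

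The proof rests on two approximate monotonicity properties. Short steps improve the target point $p^\nu$, which yields the rates. Long steps decrease a strongly convex function of $x^\nu$, which yields convergence.

Assume the sequence is infinite, and put

$$f^*=\lim f(x^\nu),\qquad h_\nu=f^*-f(x^\nu),\qquad B=A-f^*ee^\top.$$

The entries of $B$ lie in $[-\omega,\omega]$. By (4) and (7), both $m(x^\nu)$ and the step lengths tend to zero along short indices. Every long index is preceded by a short one, so $m(x^\nu)\to0$ along the whole sequence. Thus all accumulation points are KKT points.

All estimates below are for sufficiently large $\nu$. The positive constants $c,C$ do not depend on $\nu$ and may change from line to line. We write $U\lesssim V$ for $U\le CV$, and $U\asymp V$ if also $V\lesssim U$. The index $\nu$ is omitted where possible.

### 4.2. SHORT STEPS

Put $\tilde r_i=(\varphi(r_i)/a)^{1/\beta}$ if $r_i>0$, and $\tilde r_i=r_i$ otherwise. Define

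$$s=\|\tilde r_+\|_{\beta+1},\quad w=\tilde r/s,\quad y=w_+,\quad u_i=y_i^\beta,\quad\kappa=e^\top u,\quad q=u^\top Bu .$$

Then $\|y\|_{\beta+1}=\|u\|_{1+1/\beta}=u^\top w=1$ and $1\le\kappa\le n$. Furthermore,

$$p=u/\kappa,\qquad q=\kappa^2\,(f(p)-f^*).$$

From (8) and Lemma 1 we obtain

$$s\asymp m,\qquad\tilde r=r+O(s^2),\qquad g=s\,p^\top y+O(s^2)=\frac s\kappa+O(s^2),\qquad h\lesssim s. \tag{11}$$

Consider a short step, and mark quantities at the next iterate by a prime. By (4) and (11),

$$h-h'\asymp s^2. \tag{12}$$

Since $r=Bx+he$,

$$r'=(1-\gamma)r+\gamma Bp+(h'-h+\gamma h)e .$$

The last term is $O(s^2)$, and it follows that $s'\lesssim s$. Hence

$$\hat w:=\frac{\tilde r'}{(1-\gamma)s}=w+\lambda Bu+\eta,\qquad\lambda=\frac\tau{\kappa^2},\quad\eta=O(s). \tag{13}$$

Note that $\hat w_+=\chi y'$, where $\chi=s'/((1-\gamma)s)$. Finally put

$$d=u'-u,\qquad D=d^\top(\hat w-w),\qquad\alpha=1-\frac1\beta,\qquad\mu=1+\frac\alpha2\in[1,\tfrac32).$$

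By (13), $D$ is bounded.

**LEMMA 5.** *There is $\bar q\in(0,1)$ such that all sufficiently late short steps satisfy:*

*(a) $D\ge0$ and $1+\lambda q-Cs\le\chi\le1+\lambda q+D+Cs$;*

*(b) $\|d\|\lesssim\|y'-y\|\lesssim D^{1/(\beta+1)}$;*

*(c) $q'-q\ge D/(2\tau)-Cs^2$;*

*(d) $q'-q\ge c|q|^\mu-Cs^2$, provided $|q|\le\bar q$.*

*Proof.* Expanding the definition gives

$$D=\chi(1-u^\top y')+u^\top\hat w_-+(1-u'^\top y)+u'^\top w_- . \tag{14}$$

All four terms are nonnegative, the first and third by Hölder's inequality. The first two add up to $\chi-u^\top\hat w$, and $u^\top\hat w=1+\lambda q+O(s)$. This proves (a).

Since $n\ge2$, we have $|\lambda q|\le\tau\omega\le\frac14$. So $\chi\ge\frac12$, and (14) gives

$$d^\top(y'-y)=(1-u^\top y')+(1-u'^\top y)\le2D .$$

With $\delta_i=|y_i'-y_i|$ we have $\max\{y_i,y_i'\}^{\beta-1}\delta_i\le|d_i|\le\beta\delta_i$. Also, $d_i$ has the sign of $y_i'-y_i$. Therefore

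$$\|d\|_2^2\le2\beta D,\qquad\delta_i^{\beta+1}\le2D,\qquad u_i^\alpha\delta_i^2\le2D. \tag{15}$$

This proves (b). By (13), (15) and $2\beta n\omega\le1/\tau$,

$$q'-q=\frac2\lambda\,(D-d^\top\eta)+d^\top Bd\ \ge\ \frac{2D}\tau-Cs\sqrt D-2\beta n\omega D\ \ge\ \frac D{2\tau}-Cs^2 ,$$

which is (c).

For (d) we apply (5) to $u$. If $u_i>0$, then $w_i=y_i$, and (13) reads

$$\lambda[Bu]_i=\chi y_i'-y_i-[\hat w_i]_--\eta_i .$$

By (a),

$$|[Bu]_i|\lesssim\delta_i+[\hat w_i]_-+(|q|+D+s).$$

The function $G_i(t)=t\min\{u_i,t\}$ is increasing for $t\ge0$, and $G_i(Ct)\le C^2G_i(t)$ for $C\ge1$. Hence

$$G_i(|[Bu]_i|)\lesssim G_i(\delta_i)+u_i[\hat w_i]_-+(|q|+D+s)^2 .$$

Because $\mu\ge\alpha$ and $2\mu-\alpha=2$, we have $G_i(\delta_i)^\mu\le u_i^\alpha\delta_i^2\le2D$. By (14), $u_i[\hat w_i]_-\le D$. Since $D$ is bounded, (5) now gives

$$|q|\lesssim D^{1/\mu}+q^2+s^2 .$$

For small $|q|$ this implies $|q|^\mu\lesssim D+s^2$, and (d) follows from (c). □

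### 4.3. LONG STEPS

For a long index $\nu$, put $\varepsilon_\nu=h_{\nu-1}^{1/(\beta+1)}$. Eventually $\varepsilon_\nu\ge\sqrt{h_{\nu-1}}$.

**LEMMA 6.** *At all sufficiently large long indices $\nu$:*

*(a) $|[Bp^\nu]_i|\lesssim\varepsilon_\nu$ for all $i$ in the support of $p^\nu$;*

*(b) $g(x^\nu)\le h_\nu+C\varepsilon_\nu s_\nu$, and $s_\nu\lesssim h_\nu$.*

*Proof.* We have $p^\nu=x^{\nu+1}$, and step $\nu+1$ is short. By (11) and (12),

$$[Bp^\nu]_i\le m(x^{\nu+1})\lesssim\sqrt{h_{\nu+1}}\le\varepsilon_\nu\qquad\text{for all }i. \tag{16}$$

Now apply Lemma 5 to the short step $\nu-1$, so that primes refer to $\nu$. We have $q'\le0$ because $f(p^\nu)\le f^*$. We have $q\ge-n^2h$ by the test in (9), and $s^2\lesssim h$ by (12). Part (c) then gives $D+|q|\lesssim h$.

By parts (a) and (b), the quantities $|\chi-1|$, $\|y'-y\|$ and $\|d\|$ are all $O(\varepsilon_\nu)$. If $p_i^\nu>0$, then $\hat w_i=\chi y_i'$, while $w_i\le y_i$. So (13) gives $[Bu]_i\ge-C\varepsilon_\nu$, and hence $[Bu']_i\ge-C\varepsilon_\nu$. Together with (16), this proves (a).

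For (b), all quantities refer to the index $\nu$. By (16) and Hoffman's bound, there is a vector $z$ vanishing outside the support of $p$, with $Bz\le0$ and $\|p-z\|\lesssim\varepsilon_\nu$. Indeed, only finitely many systems occur here, and each has the solution $0$. On the support of $p$ we have $|[Bx]_i|=|r_i-h|\lesssim s$. Therefore

$$g=h+x^\top Bz+(p-z)^\top Bx\le h+C\varepsilon_\nu s .$$

As $g\asymp s$ and $\varepsilon_\nu\to0$, it follows that $s\lesssim h$. □

By (12) and Lemma 5(c), we can fix $C_0\ge1$ so that $H=C_0h-q$ satisfies

$$H-H'\ge c\,(D+s^2)\qquad\text{in all late short steps.} \tag{17}$$

**LEMMA 7.** *For all sufficiently large $\nu$ we have $s_\nu\lesssim H_\nu$. In particular, $H_\nu>0$.*

*Proof.* Let $M\ge1$ be a large constant. At a long index, $q\le0$ and so $H\ge h$. Hence $s\le MH$ there, by Lemma 6(b).

Suppose that $s>MH$ at some large index. This index is then short, and $q_-\le H_+\le s$. Lemma 5(a) gives $s'=(1-\gamma)\chi s\ge s-Cs^2$, with $C$ independent of $M$. If $M$ is large enough, (17) yields

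$$s'-MH'\ge s-MH>0 .$$

By induction, all later steps are short, and $s-MH$ stays above a positive constant. Since $s$ and $h$ tend to zero, $q$ eventually stays above a positive constant. Lemma 5(a) then gives $s'>s$ at all late steps, contradicting $s\to0$. □

### 4.4. PROOF OF THEOREM 4

*Step 1: one block of iterations.* Let $b=2^j$ be large and put $\xi_j=h_{b+1}$. Put $\rho(b)=\exp(-cb)$, with a small $c>0$, if $\beta=1$. Otherwise put

$$\rho(b)=b^{-1/(\mu-1)}=b^{-2\beta/(\beta-1)}.$$

We claim that

$$\xi_{j+1}\le C\big(\rho(2^j)+\xi_j^{2/\mu}\big). \tag{18}$$

Lemma 7 gives $s^2\lesssim h^2+q^2$. Since $\mu<2$, we may decrease $\bar q$ so that Lemma 5(d) becomes

$$q'-q\ge c|q|^\mu-Ch^2\qquad\text{if }|q|\le\bar q. \tag{19}$$

The steps $b+1,\dots,2b-1$ are short. Along them, $H$ is positive, bounded and decreasing. By (17), the sum of their values $D$ is $O(1)$. Let $k=3b/2$.

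Suppose first that $H_k\ge\bar q$. Then $q_\nu\le-\bar q/2$ for $b<\nu\le k$. Lemma 5(a) gives $s_{\nu+1}\le s_\nu\exp(-c+D_\nu)$ for these $\nu$. Hence $\xi_{j+1}\le h_k\lesssim s_k\lesssim\exp(-cb)$, and (18) holds.

Suppose now that $H_k<\bar q$. For $k\le\nu\le2b$ we then have $-\bar q<q_\nu<C_0h_\nu\le\bar q$. By (19), the numbers $N_\nu=[q_\nu]_-$ satisfy

$$N_{\nu+1}\le N_\nu-cN_\nu^\mu+c\,\ell^\mu\quad(k\le\nu<2b),\qquad\text{where }\ell=C\xi_j^{2/\mu}\le1 .$$

We may take $c\mu<1$, so that $t-ct^\mu$ is increasing on $[0,1]$. Then $N_\nu\le\ell$ implies $N_{\nu+1}\le\ell$. Also $N^\mu-\ell^\mu\ge(N-\ell)^\mu$ for $N\ge\ell$. Thus $Y_\nu=[N_\nu-\ell]_+$ satisfies $Y_{\nu+1}\le Y_\nu-cY_\nu^\mu$, and consequently

$$\max\{N_{2b-1},N_{2b}\}\le\ell+C\rho(b).$$

If step $2b$ is long, then $h_{2b+1}=f^*-f(p^{2b})\le N_{2b}$. If it is short, the test in (9) has failed, so $h_{2b}\le\max\{N_{2b-1},N_{2b}\}$. In both cases (18) follows.

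*Step 2: the rates.* Let $\beta>1$. Since $2/\mu>1$ and $\xi_j\to0$, (18) gives $\xi_{j+1}\le C\rho(2^j)+o(1)\,\xi_j$. The ratio $\rho(2^j)/\rho(2^{j+1})$ is constant, so $\xi_j\lesssim\rho(2^j)$.

Let $\beta=1$, and fix the constants $c,C$ in (18). Choose a large $j_0$ with $\xi_{j_0}\le1/(4C)$ and $4C^2\le\exp(c\,2^{j_0-1})$. Choose $\theta<1$ with $\theta^{2^{j_0}}\ge\frac12$ and $\theta^4\ge\exp(-c)$. Induction in (18) gives $\xi_j\le\theta^{2^j}/(2C)$ for all $j\ge j_0$.

Since $h_\nu$ is nonincreasing, it obeys the bounds in (10), after adjusting $C$ and $\theta$.

*Step 3: convergence of the iterates.* By (12) and the Cauchy–Schwarz inequality, the sum of $s_\nu$ over $2^j<\nu<2^{j+1}$ is $O((2^j\xi_j)^{1/2})$. As $\xi_j\lesssim4^{-j}$,

$$\sum_{\nu\text{ short}}s_\nu<\infty,\qquad\sum_{\nu\text{ long}}\varepsilon_\nu<\infty. \tag{20}$$

So the short steps have finite total length. It remains to treat the case of infinitely many long steps.

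Let $\nu$ be a large long index, $\nu^-$ the preceding long index, and $J_\nu$ the support of $x^\nu$. Put

$$L_\nu=\varepsilon_{\nu^-}+\sum_{\nu^-<k<\nu}s_k,\qquad P(J)=\{z\in\Delta:\ [Bz]_i=0\text{ for all }i\in J\}.$$

The $L_\nu$ are summable by (20).

Each $i\in J_\nu$ lies in the support of some $p^k$ with $\nu^-\le k<\nu$. If $k=\nu^-$, then $|[Bx^{k+1}]_i|\lesssim\varepsilon_k$ by Lemma 6(a). Otherwise $|[Bx^k]_i|\lesssim s_k$. The intervening short steps have total length $O(L_\nu)$, so

$$|[Bx^\nu]_i|\lesssim L_\nu\qquad\text{for all }i\in J_\nu .$$

Call $J$ *recurrent* if $J_\nu=J$ for infinitely many long $\nu$. Every accumulation point of the corresponding $x^\nu$ lies in $P(J)$, which is therefore nonempty. Eventually every $J_\nu$ is recurrent. Hoffman's bound then gives $z^\nu\in P(J_\nu)$ with $\|z^\nu-x^\nu\|\lesssim L_\nu$.

Now let $z\in P(J_\nu)$ be arbitrary. At the index $\nu$ we have $x^\top Bz=0$, and so

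$$h=z^\top r\le s\,z^\top y+Cs^2 .$$

On the other hand, (11) and Lemma 6(b) give $s\,p^\top y\le h+C\varepsilon_\nu s$ and $s\lesssim\varepsilon_\nu$. Hence $(z-p)^\top y\ge-C\varepsilon_\nu$.

The function $\Psi(z)=\sum_iz_i^{1+1/\beta}$ is Lipschitz and strongly convex on $\Delta$. Its gradient at $p$ is $(1+1/\beta)\kappa^{-1/\beta}y$. We conclude that

$$c\,\|z-x^{\nu+1}\|^2\le\Psi(z)-\Psi(x^{\nu+1})+C\varepsilon_\nu\qquad\text{for all }z\in P(J_\nu). \tag{21}$$

With $z=z^\nu$, this shows that a long step increases $\Psi$ by at most $C(L_\nu+\varepsilon_\nu)$. A short step changes $\Psi$ by $O(s_\nu)$. The increases are therefore summable, and $\Psi(x^\nu)$ has a limit $\Psi^*$ along the whole sequence.

Fix a recurrent $J$, and consider the long indices with $J_\nu=J$. Let $z_J$ be an accumulation point of $x^\nu$ along these indices. Then $z_J\in P(J)$ and $\Psi(z_J)=\Psi^*$. By (21), $x^{\nu+1}\to z_J$ along all these indices. Thus $z_J$ is unique, and $x^\nu\to z_J$ along them as well.

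It follows that the lengths of the long steps tend to zero. By (20), every accumulation point of the whole sequence is one of the finitely many $z_J$. A bounded sequence with vanishing steps and finitely many accumulation points converges. Its limit $x^*$ is a KKT point with $f(x^*)=f^*$.

*Step 4: distance to the KKT set.* By (12) and Lemma 6(b), $m\lesssim\sqrt h$ at all large indices. By (6), $\min\{x_i,|[Bx]_i|\}\lesssim h^{1/4}$ for all $i$. With $T=\{i:x_i>|[Bx]_i|\}$, the iterate therefore violates the system

$$z\in\Delta,\qquad Bz\le0,\qquad[Bz]_i=0\ \ (i\in T),\qquad z_i=0\ \ (i\notin T)$$

by $O(h^{1/4})$. All solutions of this system are KKT points, and $x^*$ is a solution whenever $T$ occurs infinitely often. By Hoffman's bound, the distance from $x^\nu$ to the KKT set is $O(h_\nu^{1/4})$. For $\beta=1$ this proves the last claim, after enlarging $\theta$. □

*Remark 1.* If $\beta=1$ and $x^*$ is an isolated KKT point, Theorem 4 gives $\|x^\nu-x^*\|=O(\theta^\nu)$. For a nonisolated limit we claim no rate for this norm. As in Bomze's theorem, the limit is only asserted to be a KKT point.

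## 5. Conclusion

Under exact line search, Bomze's directions can produce a nonconvergent sequence with four variables, and no choice of $\varphi$ avoids objective errors of order $1/\nu$. For continuous $\varphi$ satisfying (8), rule (9) removes both defects without any assumption on $A$. The iterates converge, and the objective error is geometric for $\beta=1$ and $o(\nu^{-2})$ for every $\beta>1$.

The truncated sign function, powers with $\beta<1$, and the flat function $\exp(-1/t)$ are covered by Theorem 2 but not by Theorem 4. We leave open whether a comparable step rule exists for them, and whether the exponent in (10) is optimal.
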